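\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\e}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newtheorem{question}[thm]{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Reed-Muller codes for unions of correctable erasure patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbe, Shpilka and Wigderson showed that every erasure pattern corrected by the binary Reed-Muller code $RM(m,m-r-1)$ is corrected as an \emph{error} pattern by $RM(m,m-2r-2)$. We study how far this reduction can be extended when more parity checks are allowed.

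For $r\geq 1$ and $400r\leq D\leq m$, we prove that $RM(m,m-D)$ corrects every error pattern that is a union of $t$ such erasure patterns if and only if $t<2^{D-1}/\binom{D}{\leq r}$. This condition is necessary for every $D$. For $D\geq 5.24r$ we reach it up to a factor $\sqrt{8r}$, and for every $D>3r$ we allow $t$ to be exponential in $D-3r$. The value of $D$ needed for $t$ patterns is therefore $\Theta(r+\log t)$.

These results come from a strengthening of the minimum distance bound. For $D\geq 400r$, the degree-$r$ evaluation vectors of the support of a weight-$w$ codeword of $RM(m,m-D)$ have rank at most $w\binom{D}{\leq r}/2^D$, with equality for the codewords of minimum weight. We deduce this from an extremal theorem on families of sets all of whose unions are small.

We also show that no monomial of degree $2r+1$ can be omitted from the original reduction. In its worst-case form, the suggestion of Abbe et al.\ that quadratically many monomials suffice for $r=1$ is therefore false. Our results concern unique decoding of worst-case patterns, and they leave the best value of $t$ open for $2r+2<D\leq 3r$.
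\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Overview}

A linear code corrects the erasure of a set $U$ of coordinates exactly when the corresponding columns of its parity-check matrix are independent. There is no comparably simple criterion for errors. Abbe, Shpilka and Wigderson \cite{ASW} found a way to pass from the first problem to the second. Suppose that the checks given by the polynomials of degree at most $r$ correct the erasure of $U\subseteq\F_2^m$. Then the checks of degree at most $2r+1$ correct errors at $U$. This reduction gave their results on high-rate Reed-Muller (RM) codes, and it underlies the later decoding algorithms of \cite{SSV,KP}.

Several of the questions in \cite{ASW} concern the limits of the reduction. The authors ask whether $2r+1$ is the right degree for general $r$, and they suggest that for $r=1$ most of the cubic checks can be discarded. They also point out that their argument is tied to independent sets, and they name the treatment of \emph{dependent} patterns as an important obstacle.

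The last point is our main subject. A natural measure of how dependent a set is, is the number $t$ of independent sets needed to cover it. We therefore ask the following.

\begin{question}\label{q:main}
For which $t$ do the checks of degree less than $D$ correct errors on every union of $t$ sets, each of which is correctable as an erasure pattern by the checks of degree at most $r$?
\end{question}

The theorem of \cite{ASW} says that $t=1$ is possible for $D=2r+2$. Over a large field, points on a line show that $D$ must grow at least like $rt$. Over $\F_2$ the situation turns out to be very different. Once $D$ exceeds $3r$, every additional degree multiplies the admissible $t$ by a constant that does not depend on $r$. Once $D$ exceeds a fixed multiple of $r$, we determine the answer exactly, and the worst patterns lie inside a single codeword of minimum weight.

\subsection{Notation and terminology}

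We use the conventions of \cite{ASW}.
\begin{itemize}
\item $\PP(m,r)$ is the space of polynomials of degree at most $r$ on $\F_2^m$, and $RM(m,r)$ is the code formed by their truth tables. Its dimension is $\binom{m}{\leq r}=\sum_{i\leq r}\binom mi$.
\item For $u\in\F_2^m$, the vector $u^r$ lists the values at $u$ of all monomials of degree at most $r$, including the constant. For $U\subseteq\F_2^m$, the matrix $U^r$ has the columns $u^r$, $u\in U$. We write $E(m,r)$ for this matrix when $U=\F_2^m$.
\item $\rk_r(U)$ is the rank of $U^r$. The set $U$ is \emph{$r$-independent} if $\rk_r(U)=|U|$. Equivalently, $RM(m,m-r-1)$ corrects the erasure pattern $\one_U$.
\item A code \emph{corrects the error pattern} $\one_U$ if no set $V\neq U$ with $|V|\leq|U|$ has the same syndrome as $U$.
\end{itemize}
Throughout, $h$ is the binary entropy function, $\varphi=(1+\sqrt5)/2$, and $\mu(\cF)=|\cF|/2^m$ is the density of a family $\cF$ of subsets of $[m]$.

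\subsection{Our results}

\subsubsection{Errors from unions of erasure patterns}

\begin{thm}[See Theorem~\ref{thm:errors}]\label{thm:intro-errors}
Let $r\geq1$ and $3r<D\leq m$, and let $U\subseteq\F_2^m$ be a union of $t$ sets that are $r$-independent. Then $RM(m,m-D)$ corrects the error pattern $\one_U$ in each of the following cases.
\begin{enumerate}
\item $D\geq400r$ and $t<2^{D-1}/\binom{D}{\leq r}$.
\item $D\geq(3+\sqrt5)r$ and $t<2^{D(1-h(r/D))-1}$.
\item $t<\varphi^{D-3r}/2$.
\end{enumerate}
\end{thm}

The next theorem shows that there is no room for improvement in the first case.

\begin{thm}[See Theorem~\ref{thm:counter}]\label{thm:intro-counter}
Let $1\leq r<D\leq m$ and $t\geq2^{D-1}/\binom{D}{\leq r}$. Then some union of $t$ sets that are $r$-independent is not corrected as an error pattern by $RM(m,m-D)$.
\end{thm}

Since $2^{Dh(r/D)}\leq\sqrt{8r}\binom Dr$ (see \cite[Chapter 10]{MS}), the second case of Theorem~\ref{thm:intro-errors} is optimal up to a factor $\sqrt{8r}$. Theorem~\ref{thm:intro-counter} with $t=1$ and $D=2r+1$ shows that the degree in the reduction of \cite{ASW} is optimal for every $r$. For arbitrary parameters we get the following.

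\begin{corol}\label{cor:theta}
For $r,t\geq1$, let $D(r,t)$ be the least $D$ such that, for all $m\geq D$, the code $RM(m,m-D)$ corrects errors on every union of $t$ sets that are $r$-independent. Then
\[
\max\{2r+1,\ \log_2(2t)\}\;<\;D(r,t)\;\leq\;3r+1+\log_\varphi(2t).
\]
\end{corol}

\subsubsection{The rank of the support of a codeword}

Theorem~\ref{thm:intro-errors} follows from a statement about a single codeword.

\begin{thm}[See Theorem~\ref{thm:rank}]\label{thm:intro-rank}
Let $r\geq1$ and $3r<D\leq m$, and let $W$ be the support of a codeword of $RM(m,m-D)$. Then $\rk_r(W)\leq\psi(D,r)\,|W|$, where $\psi(D,r)$ is the smallest of the following quantities whose condition holds:
\begin{equation}\label{eq:psi}
\binom{D}{\leq r}2^{-D}\ \ (D\geq400r),\qquad
2^{-D(1-h(r/D))}\ \ \big(D\geq(3+\sqrt5)r\big),\qquad
\varphi^{3r-D}\ \ (D>3r).
\end{equation}
\end{thm}

The first bound is attained when $W$ is an affine subspace of dimension $D$. For $r=0$ the same inequality reads $|W|\geq2^D$, which is the minimum distance of the code. Theorem~\ref{thm:intro-rank} thus says that, for $D\geq 400r$, the words of minimum weight also have the least weight per unit of degree-$r$ rank. We have not tried to optimize the constant $400$.

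\subsubsection{Subsets of monomials}

In \cite[Section 7]{ASW} it is suggested that $O(m^2)$ monomials of degree at most $3$ should guarantee unique decoding of linearly independent patterns. If all such patterns are to be decoded, a short example rules this out.

\begin{thm}[See Section~\ref{sec:monomials}]\label{thm:monomials}
Let $r\geq1$ and $m\geq2r+2$, and let $\cM$ be a set of monomials of degree at most $2r+1$. Suppose that the sums $\sum_{u\in U}M(u)$, $M\in\cM$, determine $U$ among the $r$-independent sets of the same size. Then $\cM$ contains all $\binom{m}{2r+1}$ monomials of degree $2r+1$. For $r=1$ this holds even if only linearly independent subsets of $\F_2^m$ have to be distinguished.
\end{thm}

\subsection{Proof techniques}

\paragraph{Proof of Theorem~\ref{thm:intro-rank}.}
We compute the rank of $W^r$ greedily, scanning $W$ in lexicographic order after a random translation. Fix a point $u\in W$, and sort the other points into $m$ classes by the first coordinate in which they differ from $u$. The points that precede $u$ make up a uniformly random set $B$ of these classes. The point $u$ contributes to the rank exactly when a polynomial of degree at most $r$ separates it from the classes in $B$. Let $\cF_u$ be the family of sets $B$ for which this happens.

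Any single class can be separated from $u$ by an affine function, separating polynomials can be multiplied, and no polynomial of degree less than $D$ separates $u$ from all the rest of $W$. It follows that any $q$ members of $\cF_u$ leave at least $D-qr$ classes uncovered, for every $q$. No algebra is needed after this point.

\paragraph{Bounding the families.}
Following Frankl \cite{Fra76,Fra87}, we shift the family and view its members as lattice walks. The condition for a given $q$ forces every walk to reach a certain line. Here all the lines pass through the point $(D,r)$, and we exploit several of them together. One line gives the third bound in \eqref{eq:psi}, and two consecutive lines give the second. For the first bound we use a whole range of lines to show that few members lie outside the extremal family $\{B:|B\cap[D]|\leq r\}$. We then show that if there are any such members, they force even more sets of the extremal family to be missing.

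\paragraph{Proofs of Theorems~\ref{thm:intro-errors} and \ref{thm:intro-counter}.}
If $U$ is not corrected, then it contains half of the support $W$ of a nonzero codeword. Each independent set contains at most $\rk_r(W)$ points of $W$, so Theorem~\ref{thm:intro-rank} bounds $t$ from below. For the converse we pack independent sets into an affine subspace of dimension $D$.

\subsection{Related literature}

\noindent{\bf Errors and erasures.}
The reduction of \cite{ASW} was made algorithmic in \cite{SSV,KP}. Much of the later work on RM codes concerns uniformly random patterns, see for instance \cite{KKM,SS,AS}. Our statements are deterministic, and we claim no improvement for uniformly random errors in RM codes.

\medskip\noindent{\bf The rank of a set of points.}
Lower bounds on $\rk_r(W)$ in terms of $|W|$ go back to Wei \cite{Wei}, whose theorem is used in \cite{ASW}. See also Nie and Wang \cite{NW}. Theorem~\ref{thm:intro-rank} goes in the opposite direction. The classical upper bound is $\rk_r(W)+\rk_{D-1-r}(W)\leq|W|$, which holds for Cayley-Bacharach sets over any field \cite{GKR}. The Segre bound \cite{NT} and the Singleton-type bounds of \cite{Ran,Pra} also apply over large fields. Such results cannot give a ratio below $(r+1)/(D+1)$, which is attained there by $D+1$ collinear points.

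For $r=1$ and $D=4$, the sets $W$ correspond to the triorthogonal spaces classified for small lengths by Nezami and Haah \cite{NH}. The closest earlier results with exponential decay that we know are also for $r=1$, and they assume more, namely that the code spanned by the rows of $W^1$ has all its weights divisible by $2^{D-1}$. Ward's bound \cite{War} then gives a ratio $O(D2^{-D})$, and Liu \cite{Liu} found the exact bound under an additional hypothesis on the weights.

The case of general $r$ does not reduce to $r=1$. The points $u^r$, $u\in W$, are only guaranteed to satisfy the checks of degree less than $D/r$. Even an optimal bound for $r=1$, applied to these points, cannot give a ratio below $2^{-\lceil D/r\rceil}$. For $r$ proportional to $D$ this is a constant, whereas \eqref{eq:psi} is exponentially small.

\medskip\noindent{\bf Multiply intersecting families.}
After taking complements, our families are $q$-wise $(D-qr)$-intersecting for all $q$ at once. Families satisfying one such condition have been studied since Brace and Daykin \cite{BD} and Frankl \cite{Fra76,Fra91}. Lemma~\ref{lem:walk} and the third bound of Theorem~\ref{thm:families} are due to Frankl, and we include their proofs for completeness. The idea of using one walk of a family to exclude others is also taken from this literature, see \cite{FLST}. We have not seen the first two bounds of Theorem~\ref{thm:families} before. Lexicographic orders are a standard tool for polynomials on finite sets, see \cite{FRR}.

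\subsection{Organization}

Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:families} contains the theorem on families of sets, and Section~\ref{sec:rank} derives the rank bound from it. The consequences for decoding and the counterexamples are in Section~\ref{sec:decoding}, and open problems are in Section~\ref{sec:open}. Two numerical estimates are proved in Appendix~\ref{app:claims}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Reed-Muller codes and independent sets}

The matrix $E(m,D-1)$ is a parity-check matrix of $RM(m,m-D)$ \cite{MS}. In other words, $W$ is the support of a codeword of $RM(m,m-D)$ if and only if\begin{equation}\label{eq:checks}
\sum_{u\in W}g(u)=0\qquad\text{for all }g\in\PP(m,D-1).
\end{equation}
By linear duality, $u^r$ lies outside the span of the vectors $v^r$, $v\in S$, if and only if some $g\in\PP(m,r)$ has $g(u)=1$ and vanishes on $S$. In this case we say that $g$ \emph{separates} $u$ from $S$.

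The vectors of weight at most $r$ form an $r$-independent set, since the monomials of degree at most $r$ give a triangular matrix on them. Translations preserve degrees, so every Hamming ball of radius $r$ in a subcube is $r$-independent.

For the counterexample we use the matroid union theorem, in the following form \cite{Edm}.

\begin{thm}\label{thm:union}
Let $X\subseteq\F_2^m$. The largest size of a union of $t$ subsets of $X$ that are $r$-independent is $\min_{Y\subseteq X}\big(|X\setminus Y|+t\cdot\rk_r(Y)\big)$.
\end{thm}

\subsection{Random walks}

For a set $B$ of positive integers let $x_B(n)=|B\cap[n]|$. The \emph{walk} of $B$ is the sequence of points $(n,x_B(n))$, $n\geq0$. A random set contains each positive integer independently with probability $1/2$. For $1/2<\alpha<1$, the sequence
\begin{equation}\label{eq:martingale}
M_n=\alpha^{-n}(2\alpha-1)^{x_B(n)}
\end{equation}
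is then a nonnegative martingale with $M_0=1$.

For $q\geq3$, the convex function $\alpha^q-2\alpha+1$ has a unique root $\alpha_q$ in $(1/2,1)$. It is positive on $(1/2,\alpha_q)$ and negative on $(\alpha_q,1)$. The roots $\alpha_q$ decrease to $1/2$, and $\alpha_3=1/\varphi$. In particular,
\begin{equation}\label{eq:alphaq}
2\alpha_q-1=\alpha_q^q\leq\varphi^{-q}<1/q .
\end{equation}

\begin{lemma}\label{lem:hit}
Let $q\geq3$ and $a\geq0$. For a random set $B$, the probability that $n-qx_B(n)\geq a$ for some $n\geq0$ is at most $\alpha_q^a$.
\end{lemma}

\begin{proof}
For $\alpha=\alpha_q$ we have $M_n=\alpha_q^{-(n-qx_B(n))}$. Apply the maximal inequality for nonnegative martingales.
\end{proof}

\section{Families of sets with small unions}\label{sec:families}

\begin{defin}
A family $\cF$ of subsets of $[m]$ is a \emph{$(D,r)$-family} if for every $q\geq1$ and all $B_1,\dots,B_q\in\cF$, not necessarily distinct,
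\[
\big|[m]\setminus(B_1\cup\dots\cup B_q)\big|\geq D-qr .
\]
\end{defin}

The basic example is
\[
\cA=\{B\subseteq[m]:x_B(D)\leq r\},\qquad\mu(\cA)=\binom{D}{\leq r}2^{-D}.
\]

\begin{thm}\label{thm:families}
Let $r\geq1$ and $3r<D\leq m$, and let $\cF$ be a $(D,r)$-family. Then
\begin{enumerate}
\item $\mu(\cF)\leq\binom{D}{\leq r}2^{-D}$ if $D\geq400r$;
\item $\mu(\cF)\leq2^{-D(1-h(r/D))}$ if $D\geq(3+\sqrt5)r$;
\item $\mu(\cF)\leq\varphi^{3r-D}$.
\end{enumerate}
\end{thm}

\subsection{Shifting}

It is enough to prove the theorem for one $(D,r)$-family of maximum size. Among these, fix $\cF$ so that $\sum_{B\in\cF}\sum_{i\in B}i$ is as large as possible. We keep this choice for the rest of the section.

\begin{lemma}\label{lem:walk}
For all $B_1,\dots,B_q\in\cF$ there is an $n$ with $0\leq n\leq m$ and
\begin{equation}\label{eq:walk}
\sum_{l=1}^q\big(x_{B_l}(n)-r\big)\leq n-D .
\end{equation}
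\end{lemma}

\begin{proof}
By maximality $\cF$ is closed under taking subsets. We show that it is also closed under replacing an element $i$ of a set by a larger element $j$ outside that set.

Fix $i<j$. Replace each $B\in\cF$ by $B-i+j$ whenever $i\in B$, $j\notin B$ and $B-i+j\notin\cF$. This preserves the size of the family. Let $C_1',\dots,C_q'$ be the images of $C_1,\dots,C_q\in\cF$. The union of the images can be larger than the original union only if it contains both $i$ and $j$, while the original union contains $i$ but not $j$. In that case one of the sets was changed, and another set $C_l\ni i$ was not, so $C_l-i+j\in\cF$. Using $C_l-i+j$ in place of $C_l$ gives $q$ members of $\cF$ with the same union as the images. Hence the new family is a $(D,r)$-family. By the choice of $\cF$, no set was changed.

Now scan $n=1,\dots,m$ while maintaining a queue. At time $n$, add one token labeled $l$ for every $l$ with $n\in B_l$. Then, if the queue is not empty, remove its oldest token and assign $n$ to the label of that token. Let $B_l'$ be the set of positions assigned to $l$. It is obtained from $B_l$ by deleting some elements and moving others upwards, so $B_l'\in\cF$.

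Let $n$ be the last unassigned position, or $n=0$ if there is none. The queue is empty at time $n$, so the total number of unassigned positions is $n-\sum_lx_{B_l}(n)$. By the definition of a $(D,r)$-family, this is at least $D-qr$.
\end{proof}

Let $L_q$ be the line consisting of the points $(D+qi,\,r+i)$. We say that $B$ \emph{reaches} $L_q$ if $n-qx_B(n)\geq D-qr$ for some $n\geq0$. Taking $B_1=\dots=B_q$ in Lemma~\ref{lem:walk}, we see that if $B\cap[m]\in\cF$, then $B$ reaches every $L_q$.

The quantity $n-qx_B(n)$ starts at $0$ and increases by at most $1$ in a step. So if $D\geq qr$, a walk that reaches $L_q$ first does so at a point $(D+qi,r+i)$ with $i$ an integer.

\subsection{Exponential bounds}

\begin{proof}[Proof of Theorem~\ref{thm:families}, parts 2 and 3]
Part 3 is Lemma~\ref{lem:hit} applied to the line $L_3$.

For part 2, put $\alpha=\frac{D}{2(D-r)}$ and $\lambda=2\alpha-1=\frac r{D-r}$. Then
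\[
\Theta:=\alpha^D\lambda^{-r}=2^{-D(1-h(r/D))}.
\]
The assumption $D\geq(3+\sqrt5)r$ is equivalent to $\alpha\leq\alpha_3$. So there is a $q\geq3$ with $\alpha_{q+1}<\alpha\leq\alpha_q$. By \eqref{eq:alphaq} we have $\lambda<1/q$, that is, $D>(q+1)r$.

Let $\gamma=\lambda/\alpha^{q+1}$. Since $\alpha>\alpha_{q+1}$, we have $\gamma>1$. The function $a\mapsto a^{q+1}/(2a-1)$ is decreasing on the interval where $0<2a-1\leq1/q$, and this interval contains $\alpha$ and $\alpha_q$. Comparing the values at these two points gives
\begin{equation}\label{eq:gamma}
\alpha_q\leq1/\gamma .
\end{equation}

We bound the probability that a random $B$ reaches both $L_{q+1}$ and $L_q$. Let $\tau$ be the time at which it first reaches $L_{q+1}$. If $\tau<\infty$, write $(\tau,x_B(\tau))=(D+(q+1)i,\,r+i)$. The martingale \eqref{eq:martingale} then has the value $M_\tau=\gamma^i/\Theta$.

We claim that, given the walk up to time $\tau$, the probability of reaching $L_q$ is at most $\gamma^i$. For $i\geq0$ this is trivial. Suppose that $i<0$. For $n\leq\tau$,
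\[
n-qx_B(n)-(D-qr)=\Big[n-(q+1)x_B(n)-\big(D-(q+1)r\big)\Big]+\big(x_B(n)-r\big)\leq i,
\]
with equality at $n=\tau$. Thus $L_q$ has not yet been reached, and $n-qx_B(n)$ must still rise by $|i|$. By Lemma~\ref{lem:hit} and \eqref{eq:gamma}, this has probability at most $\alpha_q^{|i|}\leq\gamma^i$.

Optional stopping now gives $\mu(\cF)\leq\Theta\cdot\mathbb E\big[M_\tau\one_{\tau<\infty}\big]\leq\Theta$.
\end{proof}

\subsection{The exact bound}

Assume now that $D\geq400r$. Put
\[
\cN=\cF\setminus\cA,\qquad\nu=\binom Dr2^{-D},\qquad\e=\frac r{D-r}\leq\frac1{399}.
\]
We have to show that $\mu(\cN)\leq\mu(\cA\setminus\cF)$. We will often use the estimate
\begin{equation}\label{eq:binom}
\binom n{r-i}\leq\binom D{r-i}\leq\e^i\binom Dr\qquad(0\leq n\leq D,\ 0\leq i\leq r).
\end{equation}
The first step uses only the fact that the members of $\cF$ reach all the lines.

\begin{claim}\label{cla:few}
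$\mu(\cN)\leq0.27\,\nu$.
\end{claim}

Next we describe the sets of $\cA$ that will be missing from $\cF$. For $0\leq j\leq2r$, let $\cG_j$ be the family of sets $G\subseteq[m]$ such that
\begin{enumerate}
\item[(i)] $x_G(D-j)=x_G(D)=r$;
\item[(ii)] $r-x_G(D-y)\leq y/6$ for all $0\leq y\leq D$;
\item[(iii)] $x_G(D+y)-r\geq y/3$ for all $0\leq y\leq m-D$.
\end{enumerate}
By (i) we have $\cG_j\subseteq\cA$.

\begin{claim}\label{cla:good}
$\mu(\cG_j)\geq0.36\cdot(0.99)^j\,\nu$ for $0\leq j\leq2r$.
\end{claim}

Both claims are proved in Appendix~\ref{app:claims}. For $B\notin\cA$, let $j(B)$ be the largest $y\in[D]$ with $r-x_B(D-y)\geq y/2$, and let $j(B)=0$ if there is no such $y$. Clearly $j(B)\leq2r$.

\begin{lemma}\label{lem:exclude}
If $B\in\cN$, then $\cG_{j(B)}$ is disjoint from $\cF$.
\end{lemma}

\begin{proof}
Let $j=j(B)$ and suppose that $G\in\cG_j\cap\cF$. Lemma~\ref{lem:walk}, applied to $B,G,G,G$, gives an $n\leq m$ with
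\[
\big(x_B(n)-r\big)+3\big(x_G(n)-r\big)\leq n-D .
\]
Recall that $x_B(D)\geq r+1$. If $n=D+y$ with $y\geq0$, then by (iii) the left side is at least $1+y$, which is impossible. So $n=D-y$ with $y\geq1$, and
\[
\big(r-x_B(D-y)\big)+3\big(r-x_G(D-y)\big)\geq y .
\]
If $y\leq j$, the first term is at most $y-1$, and the second is $0$ by (i). If $y>j$, the first term is less than $y/2$ by the definition of $j$, and the second is at most $y/2$ by (ii). In both cases we have a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:families}, part 1]
We may assume that $\cN$ is not empty. Let $j$ be the minimum of $j(B)$ over $B\in\cN$. By Lemma~\ref{lem:exclude} and Claim~\ref{cla:good},
\[
\mu(\cA\setminus\cF)\geq0.36\cdot(0.99)^j\,\nu .
\]
If $j=0$, this exceeds $\mu(\cN)$ by Claim~\ref{cla:few}.

Suppose that $j\geq1$. Then every $B\in\cN$ satisfies $x_B(D-y)\leq r-y/2$ for some $y\geq j$. By \eqref{eq:binom}, and since $2\sqrt\e<0.11$,
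\[
\mu(\cN)\leq\nu\sum_{y\geq j}2^y\sum_{i\geq y/2}\e^i
\leq\frac\nu{1-\e}\sum_{y\geq j}(2\sqrt\e)^y
\leq1.2\cdot(0.11)^j\,\nu .
\]
This is again less than $\mu(\cA\setminus\cF)$. Hence $\mu(\cF)\leq\mu(\cA)$.
\end{proof}

\section{The rank of the support of a codeword}\label{sec:rank}

\begin{thm}\label{thm:rank}
Let $r\geq1$ and $3r<D\leq m$, and let $\psi(D,r)$ be given by \eqref{eq:psi}. If $\one_W\in RM(m,m-D)$, then $\rk_r(W)\leq\psi(D,r)\,|W|$.
\end{thm}

For $u\in W$ and $i\in[m]$, let
\[
S_i(u)=\{v\in W:\ v_1=u_1,\ \dots,\ v_{i-1}=u_{i-1},\ v_i\neq u_i\}.
\]
These sets partition $W\setminus\{u\}$, and some of them may be empty. Define
\[
\cF_u=\Big\{B\subseteq[m]:\ \text{some }g\in\PP(m,r)\text{ separates }u\text{ from }\bigcup_{i\in B}S_i(u)\Big\}.
\]
Our first lemma holds for an arbitrary set $W$.

\begin{lemma}\label{lem:formula}
$\rk_r(W)=\sum_{u\in W}\mu(\cF_u)$.
\end{lemma}

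\begin{proof}
For $z\in\F_2^m$, order the points $v\in W$ according to the lexicographic order of $v+z$. The rank of $W^r$ is the number of points $u$ for which $u^r$ is not spanned by the earlier columns.

A point of $S_i(u)$ comes before $u$ exactly when $u_i+z_i=1$. So $u$ is counted if and only if the set $\{i:u_i+z_i=1\}$ belongs to $\cF_u$. For fixed $u$ and uniformly random $z$, this is a uniformly random subset of $[m]$. The lemma follows by averaging over $z$.
\end{proof}

\begin{lemma}\label{lem:isfamily}
If $\one_W\in RM(m,m-D)$, then $\cF_u$ is a $(D,r)$-family for every $u\in W$.
\end{lemma}

\begin{proof}
Let $B_1,\dots,B_q\in\cF_u$, with separating polynomials $g_1,\dots,g_q$, and let $I=[m]\setminus(B_1\cup\dots\cup B_q)$. Consider
\[
g(X)=g_1(X)\cdots g_q(X)\prod_{i\in I}(1+X_i+u_i).
\]
We have $g(u)=1$. Let $v\in S_i(u)$. If $i\in B_l$ for some $l$, then $g_l(v)=0$. Otherwise $i\in I$ and $1+v_i+u_i=0$. So $g$ vanishes on $W\setminus\{u\}$, and $\sum_{v\in W}g(v)=1$. By \eqref{eq:checks}, this forces $qr+|I|\geq\deg g\geq D$.
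\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
By Lemma~\ref{lem:isfamily} and Theorem~\ref{thm:families}, each term in Lemma~\ref{lem:formula} is at most $\psi(D,r)$.
\end{proof}

\begin{remark}
We used only that no point of $W$ is separated from the others by a polynomial of degree less than $D$. The theorem therefore holds for any union of supports of codewords of $RM(m,m-D)$.
\end{remark}

\section{Reed-Muller codes for unions of patterns}\label{sec:decoding}

\subsection{Correcting erasures and errors}

\begin{thm}\label{thm:errors}
Let $r\geq1$ and $3r<D\leq m$, and let $U$ be a union of $t$ sets that are $r$-independent.
\begin{enumerate}
\item If $t\,\psi(D,r)<1$, then $RM(m,m-D)$ corrects the erasure pattern $\one_U$.
\item If $t\,\psi(D,r)<1/2$, then $RM(m,m-D)$ corrects the error pattern $\one_U$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $W$ be the support of a nonzero codeword. An $r$-independent set has at most $\rk_r(W)$ points in $W$. So Theorem~\ref{thm:rank} gives
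\[
|U\cap W|\leq t\,\psi(D,r)\,|W| .
\]
In the first case it follows that $U$ contains no such $W$, which is the condition for correcting erasures.

In the second case, suppose that $V\neq U$ has the same syndrome as $U$ and that $|V|\leq|U|$. Then $W=U\triangle V$ supports a nonzero codeword, and $|U\cap W|\geq|W|/2$. This contradicts the displayed inequality.
\end{proof}

The second part is Theorem~\ref{thm:intro-errors}. It also extends to general codes. If $H$ is a binary matrix with $m$ rows and distinct columns, then the matrix $H^j$ of degree-$j$ evaluations of its columns is a submatrix of $E(m,j)$. So the theorem holds with the codes $\ker H^r$ and $\ker H^{D-1}$ in place of the two RM codes.

The first part gives efficient decoding, at the cost of doubling $D$. Saptharishi, Shpilka and Volk \cite{SSV} proved that errors on an $s$-independent set can be corrected in $RM(m,m-2s-2)$ in time polynomial in $2^m$. Taking $s=D-1$, we obtain the following.

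\begin{corol}
Let $r,t\geq1$ and $D=3r+1+\lfloor\log_\varphi t\rfloor$, and suppose that $2D\leq m$. Then errors on any union of $t$ sets that are $r$-independent can be corrected in $RM(m,m-2D)$ in time polynomial in $2^m$.
\end{corol}

\subsection{The counterexample}

\begin{thm}\label{thm:counter}
Let $r\geq1$, $1\leq D\leq m$ and $t\binom D{\leq r}\geq2^{D-1}$. Then there is a union $U$ of $t$ sets that are $r$-independent such that $RM(m,m-D)$ does not correct the error pattern $\one_U$.
\end{thm}

\begin{proof}
Let $X=\F_2^D\times\{0\}^{m-D}$. It satisfies \eqref{eq:checks}, so it supports a codeword of $RM(m,m-D)$.

Let $Y\subseteq X$. A Hamming ball of radius $r$ in $X$ with a random center is $r$-independent, and on average it contains $|Y|\binom D{\leq r}2^{-D}$ points of $Y$. Hence $\rk_r(Y)\geq|Y|\binom D{\leq r}2^{-D}$, and so
\[
|X\setminus Y|+t\cdot\rk_r(Y)\geq|X\setminus Y|+|Y|/2\geq|X|/2 .
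\]
By Theorem~\ref{thm:union}, some union $U\subseteq X$ of $t$ sets that are $r$-independent has $|U|\geq|X|/2$. The set $X\setminus U$ is no larger than $U$ and has the same syndrome.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:theta}]
The hypothesis of Theorem~\ref{thm:counter} holds whenever $D\leq2r+1$ or $2^{D-1}\leq t$. This gives the lower bound. The upper bound is the third case of Theorem~\ref{thm:intro-errors}.
\end{proof}

\subsection{All monomials of top degree are needed}\label{sec:monomials}

\begin{proof}[Proof of Theorem~\ref{thm:monomials}]
Suppose that $\prod_{i\in I}X_i\notin\cM$, where $|I|=2r+1$, and choose $l\notin I$. Let $X$ be the subcube in which the coordinates in $I$ are free, coordinate $l$ equals $1$, and all other coordinates equal $0$. Let $U$ consist of the points of $X$ with at most $r$ ones in $I$, and let $V=X\setminus U$.

Both $U$ and $V$ are Hamming balls of radius $r$ in $X$. So they are $r$-independent and have the same size. For $r=1$ they are also linearly independent, because they are affinely independent and lie in the hyperplane $X_l=1$.

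A monomial $\prod_{i\in J}X_i$ has a nonzero sum over $X$ only if $I\subseteq J$. Since the monomials of $\cM$ have degree at most $2r+1$, none of them has this property. So they have the same sums over $U$ and over $V$.
\end{proof}

\section{Future directions and open problems}\label{sec:open}

We believe that the inequality $\rk_r(W)\leq|W|\binom D{\leq r}2^{-D}$ holds for all $D\geq2r+1$. It holds for $D=2r+1$, where it is the classical bound $|W|/2$, and we have proved it for $D\geq400r$. It would imply that Theorem~\ref{thm:intro-counter} is sharp for all $D\geq 2r+1$. In particular, any fixed number of patterns could then be handled with $D=2r+O(\sqrt r)$.

The range $2r<D\leq3r$ needs a new idea. There, the sets of size at most $r+(m-D)/2$ form a $(D,r)$-family whose density tends to $1/2$ as $m$ grows. So Lemma~\ref{lem:isfamily} alone cannot improve on the classical bound. A first question is whether $\rk_r(W)/|W|$ must tend to $0$ when $r=0.4D$ and $D\to\infty$.

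There is also an algorithmic gap. Our route to efficient decoding doubles $D$, and we do not know whether the patterns of Theorem~\ref{thm:intro-errors} can be decoded efficiently in $RM(m,m-D)$ itself.

Finally, Theorem~\ref{thm:monomials} uses very special patterns. It does not rule out that $O(m^2)$ monomials of degree at most $3$ identify \emph{most} linearly independent sets.

\appendix

\section{Proofs of Claim~\ref{cla:few} and Claim~\ref{cla:good}}\label{app:claims}

\begin{proof}[Proof of Claim~\ref{cla:few}]
Let $Q=\lfloor D/(10r)\rfloor$, so that $Q\geq40$. Let $B$ be a random set, and suppose that $B\cap[m]\in\cN$. For $5\leq q\leq Q$, the walk of $B$ first reaches $L_q$ at a point $(D+qi_q,\,r+i_q)$. We have $i_q\neq0$, because $x_B(D)>r$. So one of the following three events occurs.

\medskip\noindent\emph{The first event is $i_5<0$.} The walk then passes through $(D-5i,\,r-i)$ for some $1\leq i\leq r$. By \eqref{eq:binom}, this has probability at most
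\[
\sum_{i=1}^r\binom{D-5i}{r-i}2^{-D+5i}\leq\nu\sum_{i\geq1}(32\e)^i\leq\frac{32}{367}\,\nu<0.09\,\nu .
\]

\medskip\noindent\emph{The second event is $i_Q>0$.} For $(n,k)=(D+Qi,\,r+i)$ with $i\geq0$, we have $k/n\leq1/Q$ and $(n+Q)/(k+1)\leq D/r$. Therefore
\[
\binom{n+Q}{k+1}=\frac{n+Q}{k+1}\binom{n+Q-1}k
\leq\frac Dr\Big(1-\frac1Q\Big)^{-(Q-1)}\binom nk
\leq10e(Q+1)\binom nk .
\]
The probability of this event is thus at most
\[
\sum_{i\geq1}\binom{D+Qi}{r+i}2^{-D-Qi}\leq\nu\sum_{i\geq1}\big(10e(Q+1)2^{-Q}\big)^i<0.01\,\nu .
\]

\medskip\noindent\emph{The third event is that $i_q>0>i_{q+1}$ for some $5\leq q<Q$.} The walk then passes through $(D-(q+1)i,\,r-i)$ and through $(D+qk,\,r+k)$, for some $i,k\geq1$. By \eqref{eq:binom} and the inequality $\binom ab\leq(ea/b)^b$, the probability of this for given $q,i,k$ is
\[
\binom{D-(q+1)i}{r-i}\binom{(q+1)i+qk}{i+k}2^{-D-qk}
\leq\nu\,\big(e(q+1)\e\big)^i\big(e(q+1)2^{-q}\big)^k .
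\]
Here $e(q+1)\e\leq eQ\e<0.28$ and $e(q+1)2^{-q}<0.51$. Summing over $i$, $k$ and $q$ gives at most
\[
\frac{e^2\e\,\nu}{0.72\cdot0.49}\sum_{q\geq5}(q+1)^22^{-q}
=\frac{e^2\e\,\nu}{0.72\cdot0.49}\cdot\frac{51}{16}<0.17\,\nu .
\]
The three bounds add up to $0.27\,\nu$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cla:good}]
Let $G$ be a uniformly random subset of $[m]$. Since $j\leq2r$, we have $r/(D-j)\leq1/398$. Condition (i) holds with probability
\[
\binom{D-j}r2^{-D}=\nu\prod_{l=0}^{j-1}\Big(1-\frac r{D-l}\Big)\geq(0.99)^j\,\nu .
\]

Given (i), the set $G\cap[D]$ is a uniformly random $r$-subset of $[D-j]$. If (ii) fails, then for some $i\geq1$ at least $i$ elements of $G$ lie in the interval $(D-6i,D]$. This has probability at most
\[
\sum_{i\geq1}\binom{6i}i\Big(\frac r{D-j}\Big)^i\leq\sum_{i\geq1}\Big(\frac{6e}{398}\Big)^i<0.05 .
\]

Given (i), condition (iii) depends only on $G\setminus[D]$, so it is independent of (ii). It fails only if $y-3\,|G\cap(D,D+y]|\geq1$ for some $y$. By Lemma~\ref{lem:hit}, this has probability at most $1/\varphi$. The claim follows, since $0.95\,(1-1/\varphi)>0.36$.
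\end{proof}

\end{document}
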